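# How Fast Can a Production Frontier Be Anchored? Minimax Rates for Mean Efficiency under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiplicative frontier model $Y=\rho(X)R$, regression recovers the shape of $\rho$. One further constant, the anchor, fixes its level and the mean efficiency. We determine the minimax rate for this constant, up to factors $n^{o(1)}$, under three conditions: $R$ is independent of the $p$ inputs, which have a density bounded above and below on a cube; $\log\rho$ is $\beta$-Hölder; and the unknown density of $-\log R$ is of order $u^{\alpha-1}$ near zero, with corresponding bounds on its derivatives and an exponential tail. The indices $\alpha\ge1$ and $\beta$ are known. The exponent has four regimes. In one of them it is attained by locating near ties between firms with almost equal inputs, which is polynomially faster than the plug-in rate. With one input and $\beta=2$, the exponent equals $1/2$ exactly when $\alpha\le(1+\sqrt5)/2$.

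## 1. Introduction

An efficiency score is the ratio of observed output to an unobserved frontier. Rankings depend only on the shape of that frontier, but any statement about how much output is lost also depends on its level. Martins-Filho and Yao (2007) and Martins-Filho, Torrent and Ziegelmann (2013) separate the two by writing

$$Y_i=\rho(X_i)R_i,\qquad \rho(x)=\sigma(x)/\sigma_R,\qquad i=1,\dots,n. \tag{1}$$

Here $R_i\in[0,1]$ has conditional mean $\mu_R$ and conditional variance $\sigma_R^2$, so that $\sigma^2(x)=V(Y_i|X_i=x)$. They estimate $\sigma(\cdot)$ by smoothing and then anchor the frontier with $s_R=(\max_iY_i/\hat\sigma(X_i))^{-1}$. Their bound for $s_R$ inherits the uniform error of $\hat\sigma$. With one input it is $O_p(g_n^2)$, where $ng_n^5/\log n\to\infty$, which is slower than $n^{-2/5}$.

Yet $\sigma_R$ is a single number, and every firm carries information about it. We ask how fast it can be estimated. We take efficiency to be independent of inputs, as in the simulations of the 2013 paper, and suppose that a fraction of order $u^\alpha$ of firms lies within $u$ of the frontier. Put

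$$q=\frac p\beta,\qquad a=\min(\alpha,2),\qquad p_\beta=\frac{p}{\min(\beta,1)},\qquad \gamma=\frac{\big(q-2(\alpha-a)\big)_+}{4\alpha+1+p_\beta}.$$

Under assumptions A1–A3 below, we show that the minimax rate for both $\sigma_R$ and $\mu_R$ is $n^{-\kappa+o(1)}$, where

$$\boxed{\ \kappa=\min\Big\{\frac12,\ \frac1\alpha,\ \frac{1+\gamma}{a+q}\Big\}.\ } \tag{2}$$

The closest earlier work concerns regression with one-sided errors. Hall and Van Keilegom (2009) single out the corresponding additive constant, the distance between the mean and the endpoint of the error, in an introductory remark. They, Jirak et al. (2014), Drees et al. (2019) and Selk et al. (2022) obtain the rate $n^{-1/(\alpha+q)}$, up to logarithms, for the boundary itself. Plugging in the better of a boundary estimator and an anchored regression estimator gives (2) with $\gamma$ replaced by zero.

For $p=1$, Drees et al. (2019) show that boundary residuals are as good as the true errors when $1/\beta<\alpha<2-1/\beta$. They go further when the bias of the boundary estimator is known. Reiß and Selk (2017) estimate linear functionals of the boundary faster than the boundary itself, under the expansion $P(\text{error}\le u)=\lambda u+O(u^2)$. We assume neither a known bias nor such an expansion. Our exponent exceeds the plug-in exponent exactly when $2-q<\alpha<2+q/2$, and we prove that it cannot be improved. To our knowledge, both the improvement and the matching lower bound are new.

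The improvement comes from pairs of firms with almost equal inputs. The error of a pilot frontier cancels in the difference of their residuals. These differences therefore retain the fine structure that the efficiency density has at its endpoint, and the level at which that structure appears reveals the average pilot error.

Close pairs are an established tool in variance estimation (Shen et al. (2020), Aronow and Lopatto (2026), Dobriban et al. (2026)). Our lower bound also uses two classical ideas. Additive noise can conceal an endpoint (Goldenshluger and Tsybakov (2004)), and different functions can have Fourier transforms of equal modulus (Akutowicz (1956)).

Section 2 gives the model and the estimator, and Section 3 states the results. Section 4 specializes them to $\beta=2$, and Section 5 concludes. All proofs are in the Appendix.

## 2. Statistical Model and Estimation Procedure

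Write $Z_i=-\log Y_i$, $f=-\log\rho$ and $U_i=-\log R_i$, so that $Z_i=f(X_i)+U_i$. Fix $\alpha\ge1$, $\beta>0$ and $M=\lceil\alpha\rceil+1$. For $A\ge1$, let $\mathcal P(A)$ be the class of laws satisfying the following assumptions.

**Assumption A1.** 1. The pairs $(X_i,R_i)$ are independent and identically distributed, and $R_i$ is independent of $X_i$. 2. $X_i$ has a density $g_X$ on $[0,1]^p$ with $1/A\le g_X\le A$.

**Assumption A2.** The derivatives of $f$ of order less than $\beta$ are bounded by $A$. Those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $A$.

**Assumption A3.** $U_i$ has a density $\varphi$ on $(0,\infty)$ such that: 1. $\varphi(u)\ge u^{\alpha-1}/A$ for $u\le1/A$. 2. $|\varphi^{(j)}(u)|\le Au^{\alpha-1-j}e^{-u/A}$ for $u>0$ and $0\le j\le M$.

Assumption A3 covers gamma laws for $U$ and beta laws for $R$ with endpoint index $\alpha$. It does not require $\varphi(u)/u^{\alpha-1}$ to converge at zero. It implies that $\sigma_R$ is bounded away from zero on $\mathcal P(A)$.

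The estimator has three stages. We take $n$ even, split the sample into halves, and put $\tau=n^{-1/(a+q)}$.

*First stage.* Divide $[0,1]^p$ into cubic cells of side $h=1/\lceil\tau^{-1/\beta}\rceil$. Using the first half of the sample, fit on each cell a polynomial of degree less than $\beta$.

- If $\alpha\le2$, choose the polynomial of largest integral that lies below the $Z_i$ in the cell, as in Drees et al. (2019).
- If $\alpha>2$, use least squares, and then add the smallest residual over all cells. This is maximum anchoring on the logarithmic scale.

Call the result $\hat f$, and put $\hat\rho=e^{-\hat f}$ and $\Delta=f-\hat f$.

*Second stage.* This stage is used only when $\gamma>0$. Note that $\gamma<1$. Fix $0<\varepsilon<(1-\gamma)/(a+q)$ and set

$$t=n^\varepsilon\tau,\qquad S=\tau^{-\gamma},\qquad \delta=t/S,\qquad \vartheta=n^{-\varepsilon/p_\beta},\qquad L=\lceil p_\beta/\varepsilon\rceil .$$

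Cut each side of each cell into $\lceil(S/\vartheta)^{1/\min(\beta,1)}\rceil$ equal parts. This produces microcells of volume $v\asymp\tau^q(\vartheta/S)^{p_\beta}$.

For distinct $i,j$ in the second half, write $i\sim j$ if $X_i$ and $X_j$ share a microcell. Let $1/w_i$ be the first-half histogram estimate of $g_X$ on the cell of $X_i$. Define pair averages by

$$\langle k\rangle=\sum_{i\sim j}w_i\,k(i,j)\Big/\sum_{i\sim j}w_i .$$

Let $\chi_0$ be a smooth probability density on $\mathbb R$ supported in $[0,1]$. Put $\chi=\chi_0^{(M)}$ and $\xi_i=(Z_i-\hat f(X_i))/\delta$. For $0\le l,m<L$, define

$$\hat H_{lm}=\Big\langle\int_{-\infty}^{2S}\chi^{(l)}(y-\xi_i)\,\chi^{(m)}(y-\xi_j)\,dy\Big\rangle,\qquad
\hat b_l=\Big\langle\int_{-\infty}^{2S}y\,\chi^{(l)}(y-\xi_i)\,\chi(y-\xi_j)\,dy\Big\rangle,$$

and let $(\hat c_0,\dots,\hat c_{L-1})^\top=\hat H^{-1}\hat b$.

Only pairs whose residuals differ by at most $\delta$ enter these averages. The ratio $\hat b_0/\hat H_{00}$ is the center of mass of such near ties. The remaining equations remove a bias that arises when the local roughness of $\Delta$ is correlated with its level.

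*Third stage.* For $k=1,2$, compute

$$\hat m_k=e^{k\delta\hat c_0}\big\langle (Y_i/\hat\rho(X_i))^k\big\rangle .$$

When $\gamma=0$, let $\hat m_k$ instead be the ordinary second-half average of $(Y_i/\hat\rho(X_i))^k$. Exchange the two halves and average the two values of $\hat m_k$. Finally, set

$$\hat\mu_R=\hat m_1,\qquad \hat\sigma_R=(\hat m_2-\hat m_1^2)_+^{1/2}.$$

If some step is undefined, both estimators are set to zero.

## 3. Asymptotic Characterization of the Estimator

We first record the accuracy of the pilot. Results of this kind are standard, and a short proof is included for completeness.

**Lemma 1.** *Let $r_n=(\tau+n^{-1/\alpha})\log^2n$. There is a constant $C$ such that, with probability tending to one uniformly over $\mathcal P(A)$, we have $\sup|\Delta|\le Cr_n$ and*

$$|\Delta(x)-\Delta(x')|\le Cr_n\big(|x-x'|/h\big)^{\min(\beta,1)}$$

*for all $x,x'$ in a common cell.*

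The second stage estimates a weighted mean of $\Delta$ with error $O_p(\delta)$. For small $\varepsilon$, this is polynomially smaller than $r_n$.

**Theorem 1.** *Let $\alpha\ge1$, $\beta>0$ and $A\ge1$. For every $\varepsilon'>0$, the estimators of Section 2 with $\varepsilon<\varepsilon'$ satisfy*

$$\sup_{P\in\mathcal P(A)}P\big(|\hat\sigma_R-\sigma_R|+|\hat\mu_R-\mu_R|>n^{-\kappa+\varepsilon'}\big)\to0 .$$

In the interior of the parametric regime, the estimators behave as if the efficiencies were observed.

**Corollary 1.** *Assume A1–A3, that $g_X$ is continuous on $[0,1]^p$, and that $0<\varepsilon<(1+\gamma)/(a+q)-1/2$. Then $\hat\mu_R$ and $\hat\sigma_R$ differ by $o_p(n^{-1/2})$ from the sample mean and standard deviation of $R_1,\dots,R_n$. In particular, with $\mu_4=E(R-\mu_R)^4/\sigma_R^4$,*

$$\sqrt n(\hat\mu_R-\mu_R)\xrightarrow{d}N(0,\sigma_R^2),\qquad \sqrt n(\hat\sigma_R-\sigma_R)\xrightarrow{d}N\big(0,\sigma_R^2(\mu_4-1)/4\big).$$

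The next theorem shows that no procedure has a better exponent.

**Theorem 2.** *Let $\alpha\ge1$ and $\beta>0$. There is $A_0=A_0(\alpha,\beta,p)$ such that, for all $A\ge A_0$ and $\varepsilon'>0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P(A)}P\big(|T_n-\sigma_R|>n^{-\kappa-\varepsilon'}\big)\ge\tfrac12,$$

*where the infimum is over all estimators. The same holds for $\mu_R$. Both statements remain true if $X$ is known to be uniform.*

The proof uses two efficiency laws with different endpoints, whose components near the frontier have characteristic functions of equal modulus. A Gaussian frontier that is rough at every scale hides the difference from isolated firms. Equality of the moduli hides most of it from pairs. Larger groups turn out to be no more informative than pairs.

## 4. Twice Differentiable Frontiers

The 2013 paper develops its theory for one input and a bounded second derivative. With $p=1$ and $\beta=2$, formula (2) reads as follows.

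| Range of $\alpha$ | Minimax exponent $\kappa$ | Regime |
|---|---|---|
| $1\le\alpha\le\frac{1+\sqrt5}2$ | $\frac12$ | parametric |
| $\frac{1+\sqrt5}2\le\alpha\le2$ | $\frac{8\alpha+5}{2(2\alpha+1)^2}$ | near ties |
| $2\le\alpha\le\frac94$ | $\frac{4\alpha+13}{10(2\alpha+1)}$ | near ties |
| $\frac94\le\alpha\le\frac52$ | $\frac25$ | regression |
| $\alpha\ge\frac52$ | $\frac1\alpha$ | extreme value |

The golden ratio appears because $8\alpha+5\ge(2\alpha+1)^2$ is equivalent to $\alpha^2\le\alpha+1$. The plug-in exponent falls below $1/2$ as soon as $\alpha>3/2$. At $\alpha=2$ it is $2/5$, whereas the minimax exponent is $21/50$.

If the efficiency density is positive at the frontier, so that $\alpha=1$, then $\beta=2$ gives

$$\kappa=\min\Big\{\frac12,\ \frac{3p+10}{(p+2)(p+5)}\Big\}.$$

Mean efficiency is then estimable at the parametric rate with one or two inputs. With three inputs the minimax exponent is $19/40$, against $2/5$ for the plug-in method.

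## 5. Summary and Conclusions

Under A1–A3 we have determined the minimax exponent for the anchor of a multiplicative frontier and for mean efficiency. When $2-p/\beta<\alpha<2+p/(2\beta)$, near ties between neighboring firms improve polynomially on the plug-in rate. Outside this range the plug-in exponent is optimal.

The results are asymptotic and do not identify factors of order $n^{o(1)}$. The estimator uses $\alpha$ and $\beta$, and we make no claim about its performance in small samples.

## Appendix: Proofs

Constants $C$ and $c$ are positive, do not depend on $n$, and may change from line to line. In the first three proofs, all bounds are uniform over $\mathcal P(A)$.

### Proof of Lemma 1

We have $h^\beta\asymp\tau$ and $nh^p\asymp\tau^{-a}$. On each cell, a shifted Taylor polynomial $T$ satisfies $f-C\tau\le T\le f$.

Let $\alpha\le2$, and cut each cell into $J^p$ equal cubes, with $J$ fixed. The expected number of observations with $U_i\le\tau\log^2n$ in such a cube is at least $c\log^2n$. With probability tending to one, every cube therefore contains one.

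The polynomial $T$ is feasible. Let $T+d$ be feasible with $\int d\ge0$. Then $d\le C\tau\log^2n$ at some point of each small cube. Markov's inequality for polynomials gives
$$\sup d\le C\tau\log^2n+(C/J)\|d\|_\infty .$$
Since $\int d\ge0$, equivalence of norms on polynomials gives $\|d\|_\infty\le C\sup d_+$. For large $J$ we obtain $\|d\|_\infty\le C\tau\log^2n$. Thus a maximizer exists and has the stated accuracy.

Let $\alpha>2$. With probability tending to one, the normalized design matrices of all cells have eigenvalues bounded away from zero and infinity. The $U_i$ are uniformly subexponential. By Bernstein's inequality and a union bound, least squares estimates $f+EU$ with uniform error at most $C\tau\log n$. Also $\min_iU_i\le n^{-1/\alpha}\log n$ with probability tending to one. Hence $\sup|\Delta|\le Cr_n$.

In both cases write $\Delta=(f-T)+(T-\hat f)$. The first term has the stated modulus by A2. The second has it by Markov's inequality. ∎

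### Proof of Theorem 1

If $\gamma=0$, Lemma 1 gives $\hat m_k-ER^k=O_p(r_n+n^{-1/2})$, which suffices.

Let $\gamma>0$. Then $\alpha<a+q$, so $Cr_n\le t$ for large $n$. Condition on the first half of the sample. We may assume that the conclusions of Lemma 1 hold and that $c\le w_i\le C$.

Let $E_*$ denote expectation for a pair of observations, reweighted in proportion to $w_i1\{i\sim j\}$. Under this law, $U_i$ and $U_j$ remain independent of each other and of the inputs. Put $d_i=\Delta(X_i)/\delta$ and $D=d_i-d_j$. Then
$$\xi_i=U_i/\delta+d_i,\qquad |d_i|\le S,\qquad |D|\le\vartheta .$$

*Step 1: the signal.* Let $G(y)=E\chi(y-U/\delta)$. It is smooth and vanishes for $y\le0$. For every fixed $l$,

$$|G^{(l)}(y)|\le C\delta^\alpha(1+|y|)^{-2}. \tag{3}$$

For $y\le2$ this follows from $P(U\le2\delta)\le C\delta^\alpha$. For $y>2$, integration by parts gives
$$G^{(l)}(y)=\int\chi_0^{(l)}(y-u)\,\delta^{M+1}\varphi^{(M)}(\delta u)\,du ,$$
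and we use A3.2 with $M\ge\alpha+1$.

For $z\in\mathbb R^L$ and $k=1,\dots,L$,

$$\int_0^\infty e^{-ky}\sum_lz_lG^{(l)}(y)\,dy=\Big(\sum_lz_lk^l\Big)k^M\Big(\int e^{-ky}\chi_0(y)\,dy\Big)Ee^{-kU/\delta}.$$

The last factor is at least $c\delta^\alpha$ by A3.1. The Vandermonde matrix $(k^l)$ is invertible, so the Cauchy–Schwarz inequality yields

$$\int\Big(\sum_lz_lG^{(l)}\Big)^2\ge c\,\delta^{2\alpha}|z|^2. \tag{4}$$

*Step 2: the population equation.* Let $H$ and $b$ be the $E_*$-expectations of the kernels that define $\hat H$ and $\hat b$. Put
$$\Gamma_l(x)=\int G^{(l)}(y)G(y+x)\,dy .$$
By (3), each derivative of $\Gamma_l$ is $O(\delta^{2\alpha})$. Condition on the inputs, replace $y$ by $y+d_i$, and use (3) to remove the upper limit of integration. This gives

$$H_{lm}=E_*\Gamma_l^{(m)}(D)+O(\delta^{2\alpha}S^{-3}),\qquad b_l=E_*[d_i\Gamma_l(D)]+O(\delta^{2\alpha}).$$

Now $\Gamma_l^{(m)}(0)=\int G^{(l)}G^{(m)}$ and $|D|\le\vartheta\to0$. Hence (4) gives $\|H^{-1}\|\le C\delta^{-2\alpha}$.

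Define $c_0,\dots,c_{L-1}$ by requiring
$$E_*[d_iQ(D)]=\sum_mc_mE_*Q^{(m)}(D)$$
for all polynomials $Q$ of degree less than $L$. Taking $Q(x)=x^m/m!$ gives a triangular system with unit diagonal. Its solution satisfies $c_0=E_*d_i$ and, by induction, $|c_m|\le CS\vartheta^m$.

Apply this identity to the Taylor polynomial of $\Gamma_l$ of degree $L-1$. The $m$-th derivative of the remainder is $O(\delta^{2\alpha}\vartheta^{L-m})$ on $[-\vartheta,\vartheta]$, and $S\vartheta^L\le1$. Writing $\mathbf c=(c_m)$, we obtain

$$b-H\mathbf c=O(\delta^{2\alpha}),\qquad |\mathbf c|\le CS. \tag{5}$$

*Step 3: the sampling error.* The definition of $\gamma$ says that $n^2\tau^{q+2\alpha}=S^{4\alpha+1+p_\beta}$. Also $n\tau^\alpha\ge n^2\tau^{q+2\alpha}$, because $\alpha\ge a$. Consequently,

$$n^2v\,t^{2\alpha}\ge c\,n^\varepsilon S^{4\alpha+1},\qquad nt^\alpha\ge n^\varepsilon S^{2\alpha+2}. \tag{6}$$

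In particular $n^2v\ge c\delta^{-2}$, so the denominator of $\langle\cdot\rangle$ is $1+o_p(1)$ times its mean.

For a kernel $k$, let $k_1$ and $k_2$ be its $E_*$-conditional expectations given the first and the second observation. Hoeffding's variance formula gives

$$\langle k\rangle-E_*k=O_p\Big(\Big\{\frac{E_*(k_1^2+k_2^2)}n+\frac{E_*k^2}{n^2v}\Big\}^{1/2}\Big). \tag{7}$$

The kernel of $\hat H_{lm}$ is bounded, and it vanishes unless $U_i,U_j\le3t$ and $|U_i-U_j|\le2\delta$. Since $\alpha\ge1$,
$$E_*k^2\le C\delta t^{2\alpha-1}=Ct^{2\alpha}/S .$$
By (3), $|k_1|\le C\delta^\alpha1\{U_i\le3t\}$, and likewise for $k_2$. Thus $E_*(k_1^2+k_2^2)\le C\delta^{2\alpha}t^\alpha$. The same bounds hold for the kernel of $\hat b_l/S$.

From (6) and (7) we obtain $\hat H-H=o_p(\delta^{2\alpha}/S)$ and $\hat b-b=o_p(\delta^{2\alpha})$. Together with (5), this gives
$$\hat c-\mathbf c=\hat H^{-1}(\hat b-\hat H\mathbf c)=O_p(1).$$

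*Step 4: conclusion.* Since $\delta c_0=E_*\Delta(X_i)$,

$$E_*(Y_i/\hat\rho(X_i))^k=ER^k\,E_*e^{-k\Delta(X_i)}=ER^k\,e^{-k\delta c_0}\big(1+O(t^2)\big).$$

Our choice of $\varepsilon$ gives $tS\le1$, that is, $t^2\le\delta$. Applying (7) to this bounded kernel yields
$$\hat m_k-ER^k=O_p(n^{-1/2}+\delta).$$
Finally $\delta=n^{\varepsilon-(1+\gamma)/(a+q)}$, and $\sigma_R$ is bounded away from zero. ∎

### Proof of Corollary 1

The hypothesis implies $\gamma>0$ and $\delta=o(n^{-1/2})$. Consider the Hoeffding decomposition of the kernel $(Y_i/\hat\rho(X_i))^k$. Its degenerate part contributes $O_p(\delta)$. Its linear part is the second-half average of centered terms of the form
$$\omega(X_i)\{R_i^k-ER^k+O(t)\},$$
where $\omega$ is the density of the reweighted law of $X_i$ with respect to its original law.

Continuity of $g_X$ and the choice of weights give $\omega\to1$ uniformly in probability. By Steps 3 and 4 above, $\hat m_k$ differs by $o_p(n^{-1/2})$ from the second-half average of $R_i^k$. Average over the two splits and apply the delta method. ∎

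### Two laws near the frontier

Let $\mathcal S=\{z\in\mathbb C:|\operatorname{Re}z|\le1/2\}$.

**Lemma 2.** *Let $N\ge2$ be even. There are constants $\theta,\eta_0\in(0,1/4)$ and $B$, and analytic functions $Q_\pm$ on $\mathcal S$, with the following properties. The functions $Q_\pm$ and $Q_\pm'$ are bounded, and $Q_+(z)-Q_-(z)=O(z^{N+1})$ at zero. For each $\eta\le\eta_0$ there are random variables $V^\pm$ such that:*

*(i) $V^\pm\mp\theta\eta$ has a density $\varphi_\pm$ on $(0,\infty)$ with*
$$\varphi_\pm(u)\ge u^{\alpha-1}e^{-u}/B,\qquad|\varphi_\pm^{(j)}(u)|\le B(1+1/u)^ju^{\alpha-1}e^{-u}\quad(0\le j\le M);$$

*(ii) $Ee^{-zV^\pm}=\Phi(z)Q_\pm(\eta z)$ on $\mathcal S$, where $|\Phi(z)|\le C|1+z|^{-\alpha}$ uniformly in $\eta$.*

*In addition, one may require either (a) $Q_+(z)Q_+(-z)=Q_-(z)Q_-(-z)$, or (b) that $B$ depend only on $\alpha$.*

*Proof. Version (a).* Let $b=B_1\eta\le1$, where $B_1$ is a large constant. Let $g$ be the probability density proportional to $u^{\alpha-1}(1-e^{-u/b})^Ne^{-u}$. Set

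$$P(z)=z^N+\sum_{j=0}^N\frac{(\theta z)^j}{j!},\qquad \varphi_\pm=P\Big(\pm\eta\frac d{du}\Big)g .$$

We have $|g^{(j)}|\le C_j(1+1/u)^jg$, with $C_j$ independent of $b$. For some $c_1=c_1(\alpha,N)$ and all $u\le c_1b$,
$$u^Ng^{(N)}/g=\alpha(\alpha+1)\cdots(\alpha+N-1)+O(u/b)\ge1 .$$
For $u>c_1b$ we have $\eta/u\le1$ and $\eta^N|g^{(N)}|\le g/4$, provided $B_1$ is large and $\eta$ is small. In both regions,
$$g+\eta^Ng^{(N)}\ge\tfrac14\big(1+(\eta/u)^N\big)g .$$

The other terms of $\varphi_\pm$ total at most $C\theta(1+(\eta/u)^N)g$ in absolute value. Moreover $(1+(\eta/u)^N)g\asymp u^{\alpha-1}e^{-u}$. Thus the bounds in (i) hold for small $\theta$.

The derivatives of $g$ of order less than $N$ vanish at zero. Hence $\varphi_\pm$ has Laplace transform $P(\pm\eta z)\hat g(z)$, and in particular has mass one. The transform $\hat g$ is a bounded multiple of the $N$-th difference of $(1+z)^{-\alpha}$ with step $1/b$. Therefore
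$$|\hat g(z)|\le C|1+z|^{-\alpha}\min\{1,(b|1+z|)^{-N}\}.$$
Take
$$\Phi(z)=(1+\eta z)^N\hat g(z),\qquad Q_\pm(z)=\frac{P(\pm z)e^{\mp\theta z}}{(1+z)^N}.$$
Properties (ii) and (a) follow. Finally $P(z)e^{-\theta z}=1+z^N+O(z^{N+1})$ and $N$ is even, so $Q_+-Q_-=O(z^{N+1})$.

*Version (b).* Let $g$ be the gamma density with shape $\alpha$ and unit scale. Choose $k_\pm\in C_c^\infty(0,1)$ with
$$\int k_\pm=0,\qquad\int u^jk_\pm(u)\,du=(\mp\theta)^j\quad(1\le j\le N).$$
These functions can be chosen to depend linearly on the prescribed moments. For $\theta$ small, depending on $N$, their $C^M$ norms are then at most $1/10$.

Put $\varphi_\pm=g+g*\{\eta^{-1}k_\pm(\cdot/\eta)\}$. Since $g(u-x)\le e^\eta g(u)$ for $0\le x\le\eta$, we have $\varphi_\pm\asymp g$. To bound the derivatives, differentiate $k_\pm$ when $u\le2\eta$, and differentiate $g$ otherwise. This gives (i) with $B=B(\alpha)$. Property (ii) holds with $\Phi(z)=(1+z)^{-\alpha}$ and
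$$Q_\pm(z)=e^{\mp\theta z}\big(1+\hat k_\pm(z)\big)=1+O(z^{N+1}).\qquad∎$$

### Proof of Theorem 2

Take $X$ uniform. We use the method of two fuzzy hypotheses (Tsybakov (2009), Section 2.7.4). It suffices to find two priors that belong to $\mathcal P(A_0)$ with probability tending to one, whose target values are separated by more than $2n^{-\kappa-\varepsilon'}$, and whose mixture laws have total variation distance tending to zero. In this proof, $\tau$, $h$ and $\varepsilon$ are chosen afresh, and $\ell=(\log n)^{2/3}$.

*Step 1: the efficiency laws.* Let $\tau\to0$. Fix a smooth function $\iota$ with values in $[0,1]$, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Let $T$ have density proportional to $\iota(u/\tau)u^{\alpha-1}e^{-u}$. Let $\zeta$ be an independent standard normal variable conditioned on $|\zeta|\le\ell/2$. Define

$$\tilde U^\pm=\begin{cases}\tau V^\pm&\text{with probability }\tau^\alpha\quad\text{(edge observation)},\\ T(1+\zeta/\ell)&\text{otherwise}\quad\text{(bulk observation)},\end{cases}$$

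and put $U^\pm=\tilde U^\pm\mp\theta\eta\tau$.

The density of $T(1+\zeta/\ell)$ vanishes below $\tau/2$ and is at least $cu^{\alpha-1}$ on $[3\tau,2]$. Its $j$-th derivative is bounded by $Cu^{\alpha-1-j}e^{-u/3}$. The edge component contributes $\tau^{\alpha-1}\varphi_\pm(u/\tau)$ to the density of $U^\pm$, which supplies the lower bound on $(0,4\tau]$. Hence $U^\pm$ satisfies A3 with a constant depending only on $\alpha$ and $B$.

By Lemma 2(ii), $Ee^{-k\tilde U^+}-Ee^{-k\tilde U^-}=O((\eta\tau)^{N+1})$ for $k=1,2$. The two values of $\sigma_R$ therefore have ratio $e^{2\theta\eta\tau}(1+o(\eta\tau))$, and so do the two values of $\mu_R$. Both targets are separated by at least $c\eta\tau$.

*Step 2: the exponents $1/\alpha$ and $1/2$.* Take $N=2$, $\eta=\eta_0$, $\tau=n^{-1/\alpha-\varepsilon}$ and $f^\pm=\pm\theta\eta\tau$. Then $Z=\tilde U^\pm$, and with probability tending to one there is no edge observation. This gives the exponent $1/\alpha$.

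For the exponent $1/2$, take $f=0$ and two gamma laws of shape $\alpha$ whose scales differ by $n^{-1/2-\varepsilon}$. Each target is a nonconstant smooth function of the scale, so we may work at a scale where its derivative is nonzero.

It remains to treat the case $(1+\gamma)/(a+q)<1/2$. Then $a+q>2$, and so $2\alpha+q>3$.

*Step 3: the prior on the frontier.* Fix a small $\varepsilon>0$. For $s>\beta$, put $p_s=p/\min(s,1)$. Choose $s$ close enough to $\beta$ that
$$2\alpha+p/s>3,\qquad(\gamma+\varepsilon)(4\alpha+1+p_s)\ge\gamma(4\alpha+1+p_\beta).$$
Set

$$\tau=n^{-(1+\varepsilon)/(a+p/s)},\qquad h=\tau^{1/s},\qquad\eta=\tau^{\gamma+\varepsilon},\qquad\nu=nh^p\tau^\alpha=n^{-\varepsilon}\tau^{\alpha-a}.$$

Choose an even $N$ with $2N>4\alpha+p_\beta$ and $2N(\gamma+\varepsilon)\ge q$. If $\gamma>0$, choose $N$ independently of $\varepsilon$ and use version (a) of Lemma 2. If $\gamma=0$, use version (b). In either case, $B$ does not depend on $\varepsilon$.

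Let $(\psi_{jk})_{j\ge0}$ be an orthonormal basis of $L^2(\mathbb R^p)$ consisting of compactly supported wavelets of regularity greater than $s+p/2$, with the scaling functions included at level zero (Daubechies (1992)). With independent standard normal coefficients $\zeta_{jk}$, define

$$F=\sum_{j,k}2^{-j(s+p/2)}\zeta_{jk}\psi_{jk},\qquad f^\pm(x)=\tau F(x/h)\pm\theta\eta\tau .$$

With probability tending to one, $|\zeta_{jk}|\le(j+1)\log n$ for all wavelets that meet $[0,1/h]^p$. The $\beta$-Hölder norm of $f^\pm$ is then $O(h^{s-\beta}\log n+\tau)=o(1)$, so A2 holds. Writing $x_i=X_i/h$, the responses are
$$Z_i=\tau F(x_i)+\tilde U_i^\pm .$$

The field $F$ has bounded variance. Its values at points more than some constant $C_0$ apart involve disjoint sets of coefficients. Let $\Sigma=\Sigma(x)$ be its covariance matrix at $x=(x_1,\dots,x_k)$.

The squared norm of $g$ in the Sobolev space $H^{s+p/2}$ is equivalent to $\sum2^{2j(s+p/2)}\langle g,\psi_{jk}\rangle^2$ (Meyer (1992)). The Cauchy–Schwarz inequality therefore gives, for smooth compactly supported $g$ and $\omega\in\mathbb R^k$,

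$$\Big|\sum_j\omega_jg(x_j)\Big|\le C\|g\|_{H^{s+p/2}}(\omega^\top\Sigma\omega)^{1/2}. \tag{8}$$

*Step 4: reduction to small clusters.* Removing the truncation of the bulk variables $\zeta_i$ changes each mixture by $o(1)$ in total variation. We remove it, and we also reveal the edge and bulk labels and the bulk variables $T_i$. Let $\mathcal D$ consist of this information, all inputs, and all bulk responses. Its law is the same under both hypotheses.

A bulk response is equivalent to an observation of $F(x_i)$ with Gaussian noise of standard deviation $T_i/(\tau\ell)$. Given $\mathcal D$, the coefficients are therefore Gaussian with covariance $(I+J)^{-1}$, where
$$J=\sum_{\text{bulk}}(\tau\ell/T_i)^2v_iv_i^\top$$
and $v_i$ is the coefficient vector of $F(x_i)$. The $v_i$ have bounded norm, and each wavelet meets a bounded number of unit lattice cubes. Hence
$$\|J\|\le C\ell^2\max_{\text{unit cubes }\mathcal Q}\ \sum_{\text{bulk},\ x_i\in\mathcal Q}(\tau/T_i)^2 .$$

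Each inner sum has independent terms in $[0,1]$ and mean at most $Cnh^p\tau^a\log n=o(1)$. By Chernoff's inequality, all these sums are at most $3\log n$ with probability tending to one. On this event, the conditional covariance of $F$ dominates $(\log n)^{-3}$ times its prior covariance.

Join two edge observations when their $x_i$ are within distance $C_0$, and call the connected components clusters. For fixed $K\ge3/\varepsilon$, the expected number of connected sets of $K+1$ edge observations is at most $Ch^{-p}\nu^{K+1}\to0$. We may thus assume that every cluster has at most $K$ members.

The prior covariance is block diagonal over clusters. Within a cluster, (8) with $g=1$ on the cluster gives $\mathbf 1\mathbf 1^\top\le C\Sigma$. Put $\lambda=(\log n)^{-2}$. The conditional covariance of $F$ at the edge points then dominates the block diagonal matrix with blocks $\lambda^2\mathbf 1\mathbf 1^\top+\lambda^4\Sigma$.

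For a cluster $x=(x_1,\dots,x_k)$, let $\mathcal H^2(x)$ be the squared Hellinger distance between the two laws of

$$\lambda\zeta_0\mathbf 1+\Xi+(V_1^\pm,\dots,V_k^\pm). \tag{9}$$

Here $\zeta_0\sim N(0,1)$, $\Xi\sim N(0,\lambda^4\Sigma(x))$, and all components are independent. Adding common independent noise cannot increase Hellinger distance, and its square is subadditive over products. It therefore suffices to prove

$$\sum_{k=1}^K\nu^k\int_{D_k}\mathcal H^2(x)\,dx\to0, \tag{10}$$

where $D_k$ is the set of $k$-tuples in $[0,1/h]^p$ of diameter at most $KC_0$. Indeed, the left side bounds the expected sum of $\mathcal H^2$ over clusters.

From now on, $\lesssim$ denotes inequality up to a uniform factor $n^{o(1)}$. A term is *negligible* if it is smaller than every power of $1/n$.

*Step 5: a Fourier bound.* Let $p_\pm$ be the densities of (9), and let $\tilde p_\pm$ be the densities without the term $\lambda\zeta_0\mathbf 1$. Put
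$$d=\tilde p_+-\tilde p_-,\qquad \mathcal B=[-2\lambda,\infty)^k,\qquad e(y)=\exp\Big(\sum_jy_j\Big).$$

The event $\max_j|\Xi_j|>\lambda$ has negligible probability, and $\theta\eta\le\lambda$. Thus $\tilde p_\pm$ gives negligible mass to the complement of $\mathcal B$. By Lemma 2(i),

$$\tilde p_+(y+5\lambda\mathbf 1)\ge c\lambda^{k(\alpha-1)}/e(y)\qquad(y\in\mathcal B). \tag{11}$$

Let $\varpi$ be the standard normal density. Up to a function of negligible $L^1$ norm, $p_+-p_-$ equals
$$d_1(y)=\int_{-\ell}^{\ell}\varpi(u)\,(d1_{\mathcal B})(y-\lambda u\mathbf 1)\,du .$$
For $|u|\le\ell$ we have $\varpi(u)\lesssim\varpi(u-5)$. By (11),
$$\int_{-\ell}^{\ell}\varpi(u)\,(1_{\mathcal B}/e)(y-\lambda u\mathbf 1)\,du\lesssim p_+(y).$$
The Cauchy–Schwarz inequality now gives $\int d_1^2/p_+\lesssim\int d^2e$.

If $|r_1+r_2|\le r$, then $(r_1+r_2)^2/r\le4r_1^2/r+2|r_2|$. Apply this to $\mathcal H^2\le\int(p_+-p_-)^2/(p_++p_-)$. Up to a negligible term, we obtain $\mathcal H^2\lesssim\int d^2e$.

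Write $[\omega]=1+|\omega|$ and $z_j=\eta(-\tfrac12+i\omega_j)$, and define
$$\Psi(\omega)=\Big|\prod_jQ_+(z_j)-\prod_jQ_-(z_j)\Big| .$$
Plancherel's identity and Lemma 2(ii) give
$$\int d^2e\le C\int\Psi^2\,e^{-\lambda^4\omega^\top\Sigma\omega}\prod_j[\omega_j]^{-2\alpha}\,d\omega .$$
Put $\Lambda=\log^5n$. The region $\omega^\top\Sigma\omega>\Lambda^2$ contributes a negligible amount. We may therefore replace the integral in (10) by

$$I_k=\int_{D_k}\int_{\omega^\top\Sigma(x)\omega\le\Lambda^2}\Psi^2\prod_j[\omega_j]^{-2\alpha}\,d\omega\,dx .$$

*Step 6: the geometry of a cluster.* Consider $(x,\omega)$ in the domain of $I_k$. Apply (8) to functions that equal $1$, or a coordinate of $\cdot-x_1$, on the cluster. This gives

$$\Big|\sum_j\omega_j\Big|\lesssim1,\qquad\Big|\sum_j\omega_j(x_j-x_1)\Big|\lesssim1. \tag{12}$$

For $k\ge2$, every index $j$ also has a *partner* $l\ne j$ with

$$[\omega_l]\gtrsim[\omega_j],\qquad|x_l-x_j|\lesssim[\omega_j]^{-1/s}. \tag{13}$$

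To see this, take a smooth $\psi$ supported in the unit ball, with $0\le\psi\le\psi(0)=1$. The functions $r^s\psi((\cdot-x_j)/r)$ have bounded $H^{s+p/2}$ norm for $r\le1$. By (8),
$$|\omega_j|\le C_1\Lambda r^{-s}+\sum_{l\ne j,\ |x_l-x_j|<r}|\omega_l| .$$
If $|\omega_j|\ge2C_1\Lambda$, take $r^s=2C_1\Lambda/|\omega_j|$ to obtain (13). Otherwise any $l\ne j$ is a partner.

For $k=1$, (12) gives $\Psi\lesssim\eta^{N+1}$. Hence $I_1\lesssim h^{-p}\eta^{2N+2}$.

Let $k\ge2$. At the cost of a constant factor, label the points so that $|\omega_1|$ is largest, index 2 is a partner of 1, and $|\omega_3|$ is largest among the rest. Restrict to
$$[\omega_1]\in[W,2W),\qquad[\omega_3]\in[W',2W'),$$
where $W'\le W$ are powers of two. For $k=2$, set $W'=1$ and omit index 3.

We first bound $\Psi$. The properties of $Q_\pm$ give $\Psi\le C\min(1,\eta W)^N$ in both versions of Lemma 2. Version (a) gives more. The function
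$$Q_+(z)Q_+(z')-Q_-(z)Q_-(z')$$
vanishes at $z'=-z$, and its derivative in $z'$ is $O(\min(1,|z|+|z'|)^N)$. At $(z_1,z_2)$ it is therefore at most $C\eta[\omega_1+\omega_2]\min(1,\eta W)^N$ in modulus. By (12), $[\omega_1+\omega_2]\lesssim W'$. The factors with $j\ge3$ add at most $C\min(1,\eta W')^{N+1}$. Thus in version (a),

$$\Psi\lesssim\eta W'\min(1,\eta W)^N. \tag{14}$$

We next integrate the weight $\prod_j[\omega_j]^{-2\alpha}$ over this region, in the following order.

1. Given the other variables, (12) and (13) confine $x_2$ to a set of volume $\lesssim\min(W^{-p},W^{-p/s})=W^{-p_s}$.
2. By (12), $\omega_2$ lies in an interval of length $\lesssim1$. Since $[\omega_2]\gtrsim W$, it contributes $\lesssim W^{-2\alpha}$.
3. The point $x_3$ lies within distance $\lesssim(W')^{-1/s}$ of some $x_l$ with $l\notin\{2,3\}$. If its partner is 2, use (13) again and take $l=1$. This constraint involves neither $x_2$ nor $\omega_2$, and it contributes $\lesssim(W')^{-p/s}$.
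4. The frequencies $\omega_1$ and $\omega_3$ contribute $CW^{1-2\alpha}$ and $C(W')^{1-2\alpha}$.
5. The point $x_1$ contributes $h^{-p}$, and all remaining variables contribute $O(1)$.

In version (a), combining these bounds with (14) gives

$$I_k\lesssim h^{-p}\eta^2\sum_W\min(1,\eta W)^{2N}W^{1-4\alpha-p_s}\sum_{W'}(W')^{3-2\alpha-p/s}\lesssim h^{-p}\eta^{4\alpha+1+p_s}.$$

Here we used $2\alpha+p/s>3$ and $2N>4\alpha-1+p_s$. In version (b) the factor $(\eta W')^2$ is absent, and $I_k\lesssim h^{-p}\eta^{4\alpha-1+p_s}$.

*Step 7: conclusion.* We have $h^{-p}\le\tau^{-q}$ and $\nu\le n^{-\varepsilon}$. By the choice of $N$,
$$\nu I_1\lesssim n^{-\varepsilon}\tau^{-q+2N(\gamma+\varepsilon)}\le n^{-\varepsilon}.$$

Let $k\ge2$. If $\gamma>0$, the definition of $\gamma$ and the choice of $s$ give
$$\nu^kI_k\lesssim n^{-2\varepsilon}\,\tau^{-q+2(\alpha-a)+(\gamma+\varepsilon)(4\alpha+1+p_s)}\le n^{-2\varepsilon}.$$
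If $\gamma=0$, then $2(\alpha-a)\ge q$, so $\nu^kI_k\lesssim n^{-2\varepsilon}$ again. This proves (10).

The targets are separated by at least
$$c\eta\tau=c\,n^{-(1+\varepsilon)(1+\gamma+\varepsilon)/(a+p/s)}.$$
As $\varepsilon\downarrow0$ and $s\downarrow\beta$, this exponent tends to $(1+\gamma)/(a+q)$. Together with Step 2, this proves the theorem. ∎
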